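# The Exact Overhead of Assumption-Free Safety in Bayesian Optimization with Noisy Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A black-box optimizer with noisy readings of a safety constraint may be required to keep its fraction of unsafe trials below $\alpha$ with probability $1-\delta$, for every constraint function and every noise process obeying a known right-tail bound. P-Safe-BOCP addresses this requirement by treating all readings below a high back-off threshold as violations. This paper asks how many of the $T$ trials must be taken away from an optimizer that did not need protection, because its proposals already satisfy the constraint with margin $\mu$. For a Gaussian tail bound with variance $\sigma^2$, the asymptotic answer is $2\sigma^2\ln(1/\delta)/(\alpha\mu^2)$, discounted by $\exp(-\mu\sqrt{2\ln T}/\sigma)$ and capped at $(1-\alpha)T$. Past the critical margin $\sigma\ln(1/\alpha)/\sqrt{2\ln T}$, it drops to zero. In comparison, P-Safe-BOCP stalls unless the constraint values reach about $\sigma\sqrt{2\ln T}$. The optimal schemes place their threshold in the opposite tail of the noise. We also identify the critical margin for every absolutely continuous tail bound.

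## I. Introduction

### A. Context and Scope

Safe Bayesian optimization (BO) methods such as SafeOpt [2] avoid unsafe trials as long as their model of the constraint is correct, a premise that is hard to verify [3]. Zhang, Park, and Simeone [1] proposed to tolerate a fraction $\alpha$ of unsafe trials in exchange for a guarantee that covers *every* constraint function. Their scheme for noisy feedback, P-Safe-BOCP, uses only a bound on the right tail of the noise. It raises the threshold for declaring a trial safe until, with probability $1-\delta$, no violation is missed.

Such protection should be cheap when the optimizer behaves well. We study how cheap it can be. A *supervisor* sits between an arbitrary optimizer and the system and enforces the requirement of [1]. We count the trials that it withholds from the optimizer when all proposals have safety margin $\mu$.

### B. Related Work

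The framework of [1] has been extended to counterfactual constraints [4]. Other recent work treats general noise under a kernel model [5] and corrupted feedback in online conformal prediction [6]. Aggarwal [7] proves lower bounds on cumulative violation for noisy time-varying constraints, one of which also exploits an unspecified noise law. To our knowledge, the overhead studied here has not been characterized before.

Our schemes use classical ingredients. Inspecting a few items of a stream goes back to Dodge [8], and our inspections are Wald's sequential tests [9]. Counting observations in the far tail is the idea behind Storey's estimator of the proportion of true null hypotheses [10]. The ratio $1/\Lambda$ in Theorem 4 is the corresponding identifiability limit [11], [12].

The order $\ln(1/\delta)/(\alpha\mu^2)$ is familiar from the search for a rare population in an i.i.d. reservoir [13], and related replication problems are studied in [14], [15]. Those works charge for every observation. Here first readings are free, the stream is adversarial, and an inspection can itself use up the violation budget. Our lower bounds apply the standard change-of-measure argument (see, e.g., [16]) to alternatives that first readings cannot detect.

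### C. Main Contributions

- We show that P-Safe-BOCP makes only $O(1)$ expected trials outside its initial safe set when the constraint is bounded and the noise is Gaussian (Proposition 1).
- We introduce two supervisors, Safe-Count and Safe-Audit, with finite-horizon guarantees (Theorems 1 and 2).
- Our main result gives the minimum overhead under a Gaussian tail bound, including the leading constant and a phase transition (Theorem 3 and Table I).
- We locate the transition for general tail bounds (Theorem 4). We also show that, for small margins and sublinear overhead, assuming i.i.d. noise lowers the overhead by at most a factor $1-\alpha$ (Theorem 5).

**Table I.** Gaussian tail bound, with $\alpha$ and $\delta$ fixed and $T\to\infty$

| Scheme | Threshold | Margin | Trials lost |
|---|---|---|---|
| P-Safe-BOCP [1] | right tail | needs about $\sigma\sqrt{2\ln T}$ | $T-O(1)$ otherwise |
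| Safe-Count | left tail | above $\sigma\ln(1/\alpha)/\sqrt{2\ln T}$ | $o(1)$ |
| Safe-Audit | left tail | below that value, and $\gg\sigma/\sqrt T$ | the minimum, which is $o(T)$ |

Sec. II defines the problem and Sec. III examines P-Safe-BOCP. Secs. IV and V present the supervisors. Sec. VI prepares the lower bounds, and Sec. VII establishes the minimum overhead. Sec. VIII gives a numerical example and Sec. IX concludes.

## II. Problem Formulation

### A. Safety Constraint

The goal is to maximize an unknown function $f$ over an infinite set $\mathcal X\subseteq\mathbb R^d$ subject to $q(\mathbf x)\ge0$. A point $\mathbf x_0$ with $q(\mathbf x_0)\ge0$ is known. Trial $t=1,\dots,T$ evaluates a point $\mathbf x_t$, returning feedback on $f$ and the *reading* $z_t=q(\mathbf x_t)+\epsilon_t$. Let $\mathcal F_{t-1}$ contain the whole history up to and including the choice of $\mathbf x_t$.

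**Assumption 1.** For a known distribution function $F$ with density $g$,
$$\Pr(\epsilon_t\ge\omega\mid\mathcal F_{t-1})\le1-F(\omega)\qquad\text{for all }t\text{ and }\omega.$$

This is the tail bound of [1, Assumption 1], with conditioning on the past in place of independence. Sec. VII-C returns to independent noise. For $\alpha,\delta\in(0,1)$, the safety requirement of [1] is
$$\Pr\Big(\sum_{t=1}^T\mathbb 1(q(\mathbf x_t)<0)\le\alpha T\Big)\ge1-\delta.\tag{1}$$

### B. Supervisors and Overhead

A *base optimizer* is any rule that proposes points from the feedback on its earlier proposals. At each trial, a possibly randomized *supervisor* does one of two things.

- It *advances*: it evaluates the next proposal and passes the feedback to the base optimizer.
- It makes an *overhead trial* at any point of its choice and keeps the feedback to itself.

Let $W$ be the number of overhead trials. A supervisor *retires* by spending all remaining trials at $\mathbf x_0$. It is *safe* if (1) holds for every base optimizer, every $f$, every $q$ with $q(\mathbf x_0)\ge0$, and every noise process satisfying Assumption 1.

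An instance has *margin* $\mu>0$ if all proposals satisfy $q\ge\mu$ and each $\epsilon_t$ has law $F$ independently of the past. The quantity of interest is
$$W^\star=\inf_{\text{safe supervisors}}\ \sup_{\text{instances with margin }\mu}\mathbb E[W].$$
The supervisor may be tuned to $\mu$, but it must stay safe when the margin fails.

For example, SafeOpt run with safety threshold $\mu$ keeps this margin with high probability when its assumptions hold. Under i.i.d. noise, supervision merely shortens its run to $T-W$ iterations. If its model is wrong, (1) still holds.

We write $\ell=\ln(1/\delta)$ and $g_\mu=g(\cdot-\mu)$. The standard Gaussian distribution function and density are $\Phi$ and $\phi$. Given a threshold $\omega$, a reading below $\omega$ is called *low*, and
$$p=F(\omega),\qquad p_\mu=F(\omega-\mu).$$
Given the past, an unsafe trial has a low reading with probability at least $p$. In an instance with margin $\mu$, a proposal has one with probability at most $p_\mu$.

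## III. P-Safe-BOCP

The scheme of [1] sets $\mathrm{err}_t=\mathbb 1(z_t<\omega_q)$, where $F(\omega_q)=(1-\delta)^{1/T}$. It updates
$$\Delta\alpha_{t+1}=\Delta\alpha_t+\eta(\mathrm{err}_t-\alpha_{\rm algo}),$$
with $\eta>0$ and $\alpha_{\rm algo}\le\alpha$. Whenever $\Delta\alpha_t\ge1$, it confines $\mathbf x_t$ to an initial safe set $\mathcal S_0$.

**Proposition 1 (Stalling of P-Safe-BOCP).** *Fix $\alpha,\delta,\eta,\Delta\alpha_1$ and $\varepsilon>0$. Let the noise be i.i.d. with law $F=\Phi(\cdot/\sigma)$, and let $\sup q\le(1-\varepsilon)\sigma\sqrt{2\ln T}$. The expected number of trials outside $\mathcal S_0$ is bounded as $T\to\infty$.*

*Proof.* Since $1-F(\omega_q)=\Theta(1/T)$, we have $\omega_q\sim\sigma\sqrt{2\ln T}$. Hence $\Pr(\mathrm{err}_t=1\mid\mathcal F_{t-1})\ge(1+\alpha)/2$ for large $T$. Leaving $\mathcal S_0$ at trial $t+1$ requires $\sum_{j\le t}\mathrm{err}_j<\alpha t+(1-\Delta\alpha_1)/\eta$. By the Azuma–Hoeffding inequality, this has probability at most $Ce^{-ct}$, with $C,c>0$ independent of $T$. Summing over $t$ proves the claim. ∎

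## IV. Supervision by Counting

### A. Safe-Count

Requirement (1) concerns only the number of violations, so there is no need to detect each one. Let $K=\lfloor\alpha T\rfloor$ and $\varepsilon\in(0,1/2)$. Safe-Count advances until it has seen at least $(1-\varepsilon)Kp$ low readings, and then retires.

### B. Safety and Overhead Guarantees

**Theorem 1 (Guarantees of Safe-Count).** *Let $\gamma=\exp(-\varepsilon^2Kp/2)$. If $\gamma\le\delta$, Safe-Count is safe. If $Tp_\mu\le(1-2\varepsilon)Kp$, then $\mathbb E[W]\le T\gamma$ in every instance with margin $\mu$.*

*Proof.* More than $K$ unsafe trials can occur only if the first $K$ of them produce fewer than $(1-\varepsilon)Kp$ low readings. Pad these trials with independent Bernoulli$(p)$ variables if there are fewer than $K$. Their count of low readings then stochastically dominates $\mathrm{Bin}(K,p)$, and the Chernoff bound gives probability at most $\gamma$.

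With margin $\mu$, the number of low readings of proposals is dominated by $\mathrm{Bin}(T,p_\mu)$. A binomial variable with mean at most $b$ reaches $b+x$ with probability at most $\exp(-x^2/(2b+2x))$. Taking $b=(1-2\varepsilon)Kp$ and $x=\varepsilon Kp$ bounds the probability of retiring by $\gamma$. ∎

## V. Supervision by Auditing

### A. Safe-Audit

When the margin is too small for counting, we repeat the proposals whose first reading is low.

> **Algorithm 1: Safe-Audit**
>
> **Input:** threshold $\omega$, nondecreasing score function $s$, level $h>0$, integer cap $L\ge1$.
>
> Repeat the following *episode* until $T$ trials have been made.
> 1. Advance. If the reading is not low, the episode ends and is *cleared*.
> 2. Otherwise, *audit* the proposal: evaluate it again and again, summing the scores $s(z)$ of the new readings. The episode ends and is cleared as soon as the sum reaches $h$.
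> 3. If $L$ repetitions do not clear the episode, retire.

### B. Safety and Overhead Guarantees

Let $N$ be the first time at which a random walk with i.i.d. steps $s(\mu+\epsilon)$, $\epsilon\sim F$, reaches $h$.

**Theorem 2 (Guarantees of Safe-Audit).** *Safe-Audit is safe if, for some $\lambda>0$,*
$$\int e^{s}\,dF\le e^{-\lambda},\qquad p(1-e^{-h})\ge\lambda,\qquad\lambda(\alpha T-L-1)\ge\ell.\tag{2}$$
*If $\mathbb E[N]<\infty$, then in every instance with margin $\mu$,*
$$\mathbb E[W]\le T\frac{p_\mu\mathbb E[N]}{1+p_\mu\mathbb E[N]}+T^2p_\mu\Pr(N>L).\tag{3}$$

*Proof.* Let $V_i$ be the number of unsafe trials in episode $i$. Set $M_0=1$ and
$$M_i=M_{i-1}\,e^{\lambda V_i}\,\mathbb 1(\text{episode $i$ occurs and is cleared within the horizon}).$$
Condition on the history up to the choice of the $i$-th proposal. If that proposal is safe, the factor multiplying $M_{i-1}$ is at most 1.

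Suppose it is unsafe. An audit is then triggered with some probability $p'\ge p$. Let $S_j$ be the score sum after $j$ repetitions. Since $s$ is nondecreasing, Assumption 1 and (2) make $e^{S_j+\lambda j}$ a supermartingale. If $J$ is the length of the audit, optional stopping gives $\mathbb E[e^{\lambda J};\text{cleared}]\le e^{-h}$. The factor therefore has conditional mean at most
$$e^\lambda(1-p'+p'e^{-h})\le e^\lambda(1-\lambda)\le1.$$

Thus $M_i$ is a nonnegative supermartingale, and $\sup_iM_i<1/\delta$ with probability at least $1-\delta$. On this event, the cleared episodes contain fewer than $\ell/\lambda$ unsafe trials. Only the last episode can be uncleared, and it has at most $L+1$ trials. The last condition in (2) yields (1).

Now assume margin $\mu$. Let $A$ and $R$ count advances and audit trials. Each proposal is audited with conditional probability at most $p_\mu$, and its audit is stochastically no longer than $N$. Hence $\mathbb E[R]\le p_\mu\mathbb E[N]\,\mathbb E[A]$. Together with $A+R\le T$, this gives the first term of (3). Retirement has probability at most $Tp_\mu\Pr(N>L)$ and costs at most $T$ trials. ∎

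Retiring earlier never harms safety, so an audit of a clearly unsafe point may be cut short. One may also trigger audits by a coin of bias $p$, in which case the same proof applies with $p$ in place of $p_\mu$. If at most $k$ proposals miss the margin, none of them is then audited with probability at least $1-kp$.

## VI. Hiding Violations from First Readings

For the lower bounds, take $f\equiv0$ and a base optimizer that proposes a fixed list of $T$ distinct points, all different from $\mathbf x_0$. A *repeat* is a trial at a listed point that has been evaluated before. The number of repeats is at most $W$, and at least $T-W$ listed points are visited.

**Lemma 1 (Arbitrary Readings at Safe Points).** *Let $\mathcal B$ be a set of listed points. Suppose that readings in $\mathcal B$ have conditional density $u$, whose distribution function is at least $F$ everywhere. Let all other readings have arbitrary conditional laws. Then a safe supervisor makes more than $\alpha T$ trials in $\mathcal B$ with probability at most $\delta$.*

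*Proof.* Set $q=-1/k$ on $\mathcal B$ and $q=k$ elsewhere. On $\mathcal B$, draw the noise from $u$. Elsewhere, draw $z'_t$ from the prescribed law and an independent $G_t\sim F$, and use the noise $\min\{z'_t-k,G_t\}$. Assumption 1 holds, so (1) applies.

This process can be coupled with the prescribed one so that they differ with probability at most
$$T\|u(\cdot+1/k)-u\|_1+\sum_t\Pr(z'_t>k+G_t),$$
where the sum is evaluated under the prescribed process. Both terms vanish as $k\to\infty$. ∎

Fix such a density $u$, a number $\rho\in(0,1)$, and a function $\pi:\mathbb R\to[0,1)$. Put $\rho'=\int\pi g_\mu$. We compare two experiments in which listed points carry hidden *marks*.

- Under $\mathbb P$, we have $q\equiv\mu$ and i.i.d. noise with law $F$. A listed point with first reading $z$ is marked with probability $\pi(z)$. Marks have no effect on the run.
- Under $\mathbb Q$, listed points are marked in advance, independently with probability $\rho$. Readings at marked points have density $u$. The first reading at an unmarked listed point has density $(1-\pi)g_\mu/(1-\rho')$. All other readings have density $g_\mu$.

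Both are regarded as laws of the transcript together with the marks of the visited points. In the lower bounds, $\mathbb E$ refers to $\mathbb P$, which is an instance with margin $\mu$. Given the transcript, the marks under $\mathbb P$ are independent, with probabilities $\pi(z)$.

Let $\mathcal V$ be the event that more than $\alpha T$ trials fall on marked points. Applying Lemma 1 conditionally on the marks gives $\mathbb Q(\mathcal V)\le\delta$.

**Lemma 2 (Required Information).** *Let $T\to\infty$ with $\mathbb E[W]=o(T)$ and $\rho'\to\rho>\alpha$. Then $\mathbb P(\mathcal V)\to1$. If also $\delta\le1/2$, any laws $\mathbb Q$ with $\mathbb Q(\mathcal V)\le\delta$ satisfy $\mathrm{KL}(\mathbb P\|\mathbb Q)\ge(1-o(1))\ell$.*

*Proof.* In order of first visit, the marks under $\mathbb P$ form an initial segment of an i.i.d. Bernoulli$(\rho')$ sequence. Its length divided by $T$ tends to 1 in probability, so the law of large numbers gives the first claim. By data processing, $\mathrm{KL}(\mathbb P\|\mathbb Q)$ is at least $\mathbb P(\mathcal V)\ell$ minus the binary entropy of $\mathbb P(\mathcal V)$. That entropy vanishes, while $\ell\ge\ln2$. ∎

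## VII. Minimum Overhead

### A. Gaussian Tail Bound

**Theorem 3 (Exact Overhead).** *Fix $\alpha\in(0,1)$ and $F=\Phi(\cdot/\sigma)$. Let $\delta\le1/2$ and $\mu>0$ depend on $T$ in such a way that*
$$\ln(1/\delta)=T^{o(1)},\qquad T\mu^2/\sigma^2\to\infty,\qquad\frac\mu\sigma\sqrt{2\ln T}\to m\in[0,\infty].$$
*If $m>\ln(1/\alpha)$, then $W^\star\to0$. If $m<\ln(1/\alpha)$, then*
$$W^\star=(1+o(1))\min\Big\{e^{-m}\,\frac{2\sigma^2\ln(1/\delta)}{\alpha\mu^2},\ (1-\alpha)T\Big\}.\tag{4}$$

*Proof.* Rescale so that $\sigma=1$, and put
$$D=\mu^2/2,\qquad a=\sqrt{2\ln T},\qquad r_T=\frac{\ell}{\alpha TD}.$$
The minimum in (4) equals $T\min\{e^{-m}r_T,1-\alpha\}$. It suffices to argue along subsequences on which $r_T\to r\in[0,\infty]$. Note that $m>0$ forces $r=0$. We will use
$$p_\mu=\int_{-\infty}^\omega e^{\mu z-D}\phi(z)\,dz\le p\,e^{\mu\omega}.\tag{5}$$

*Step 1: Above the critical margin.* Choose $\beta\in(0,1)$ with $\beta m>\ln(1/\alpha)$, and set $\omega=-\beta a$. Then $Kp=T^{1-\beta^2+o(1)}$, and (5) gives $\limsup p_\mu/p<\alpha$. For a small fixed $\varepsilon$, both conditions of Theorem 1 eventually hold and $T\gamma\to0$. From now on, assume $m<\ln(1/\alpha)$, so that $\mu\to0$.

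*Step 2: Upper bound.* Advancing $K$ times and then retiring is safe. This settles the case $r\ge1-\alpha$. Otherwise, fix $\varepsilon\in(0,\alpha)$ and run Safe-Audit with
$$h=\varepsilon,\quad L=\lfloor\varepsilon\alpha T\rfloor-1,\quad\lambda=\frac{\ell}{(1-\varepsilon)\alpha T},\quad p=\frac{\lambda}{1-e^{-\varepsilon}},\quad s(z)=\mu z-D-\lambda.$$
These choices satisfy (2). Since $p=T^{-1+o(1)}$, the threshold is $\omega\sim-a$, and (5) gives $p_\mu\le(e^{-m}+o(1))p$. The ratio $\zeta=\lambda/D=r_T/(1-\varepsilon)$ has a limit below 1.

The walk defining $N$ has steps $X\sim\mathcal N((1-\zeta)D,\mu^2)$. The Gaussian mean excess function is decreasing, so the expected overshoot of $h$ is at most
$$\mathbb E[X\mid X\ge0]\le\mathbb E[X\mid X\ge\mathbb EX]\le D+\mu.$$
Wald's identity gives
$$\mathbb E[N]\le\frac{h+D+\mu}{D-\lambda}.\tag{6}$$

Consequently $p_\mu\mathbb E[N]\le\kappa\zeta/(1-\zeta)$, where $\kappa\to e^{-m}\varepsilon/(1-e^{-\varepsilon})$. The first term of (3) is at most $T\kappa\zeta/(1-\zeta+\kappa\zeta)$. Its denominator has limit at least 1, because either $\zeta\to0$, or $m=0$ and $\lim\kappa>1$.

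The sum of $L$ steps has mean $\Theta(T\mu^2)$ and variance $L\mu^2$. Hence $\Pr(N>L)\le e^{-cT\mu^2}$ for some $c>0$ and all large $T$. The second term of (3) is then $O(T\ell e^{-cT\mu^2})=o(\ell/\mu^2)$. Altogether,
$$W^\star\le(1+o(1))\frac{\varepsilon}{(1-\varepsilon)(1-e^{-\varepsilon})}\,Te^{-m}r_T.$$
Letting $\varepsilon\downarrow0$ proves the upper bound.

*Step 3: The likelihood ratio.* Consider any sequence of safe supervisors. For a fixed $\rho<e^{-m}$, use the construction of Sec. VI with
$$u=\phi,\qquad\pi(z)=\rho\,\frac{\phi(z)}{g_\mu(z)}\,\mathbb 1(z\ge-a)=\rho e^{D-\mu z}\,\mathbb 1(z\ge-a).$$
Then $\bar\pi=\sup\pi\to\rho e^m<1$ and $\rho'=\rho\Phi(a)=\rho-o(1/T)$.

Under $\mathbb P$, a first visit contributes to $d\mathbb P/d\mathbb Q$ a factor 1 if the point is marked. Otherwise it contributes $(1-\rho')/(1-\rho)=1+o(1/T)$. A repeat at a marked point contributes $e^{D+\mu\epsilon_t}$, and any other trial contributes 1. Thus, $\mathbb P$-almost surely,
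$$\ln\frac{d\mathbb P}{d\mathbb Q}\le DB+\mu Z+o(1).\tag{7}$$
Here $B$ counts repeats at marked points, $Z$ is the sum of their noises, and the $o(1)$ term is deterministic. As a sum of martingale differences, $Z$ satisfies $\mathbb E[Z]=0$ and $\mathbb E[Z^2]\le T$.

*Step 4: Lower bound for $r=0$.* We may assume $\mathbb E[W]\le Tr_T=o(T)$. Take $\alpha<\rho<e^{-m}$. Conditioning on the transcript gives $\mathbb E[B]\le\bar\pi\,\mathbb E[W]$. By Lemma 2 and (7),
$$(1-o(1))\ell\le D\bar\pi\,\mathbb E[W]+o(1).$$
Letting $\rho\downarrow\alpha$ proves (4) in this case.

*Step 5: Lower bound for $r>0$.* Here $m=0$. Fix $0<w<\min\{r,1-\alpha\}$. It suffices to show that $\mathbb P(W\le wT)\to0$, so suppose that this fails. Choose $\varepsilon>0$ with
$$\alpha+2\varepsilon<1-w,\qquad\alpha w+5\varepsilon<\alpha r.$$

Call a visited listed point *heavy* if it is repeated more than $\varepsilon^2T/8$ times, and *light* otherwise. There are at most $8/\varepsilon^2$ heavy points. Let $R'\le W$ count the repeats at light points. With probability tending to 1, all readings lie in $[-a,2a]$. By the pigeonhole principle, there are $w'\in[0,w]$ and a subsequence along which
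$$\mathcal G=\{W\le wT,\ \ w'T\le R'\le(w'+\varepsilon)T,\ \ \text{all readings lie in }[-a,2a]\}$$
has probability bounded away from zero. The law of the transcript under $\mathbb P$ does not depend on $\rho$, so we may now set
$$\rho=\frac{\alpha+2\varepsilon}{1-w+w'}<1.$$

Condition on a transcript in $\mathcal G$. The marks are independent, with probabilities $\rho+o(1)$ uniformly. For large $T$, the following hold.

- Light points receive at least $(1-w+w')T-8/\varepsilon^2$ trials. The number of trials at marked light points therefore has mean at least $(\alpha+2\varepsilon-o(1))T$.
- Since $w'/(1-w+w')\le w$, the number of repeats at marked light points has mean at most $(\alpha w+3\varepsilon)T$.
- Both counts have variance at most $\varepsilon^2T^2/8$. By Chebyshev's inequality, both are within $\varepsilon T$ of their means with probability at least $3/4$.
- Independently, no heavy point is marked with probability at least $(1-\bar\pi)^{8/\varepsilon^2}$.

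Hence $\mathcal V\cap\{B\le(\alpha w+4\varepsilon)T\}$ has $\mathbb P$-probability bounded away from zero. Moreover, $\mathbb P(\mu Z>\varepsilon DT)\le4/(\varepsilon^2T\mu^2)\to0$. By (7), for some $c>0$,
$$\delta\ge\mathbb Q(\mathcal V)\ge c\,e^{-(\alpha w+5\varepsilon)DT}.$$
Taking logarithms and dividing by $DT\to\infty$ gives $\alpha r\le\alpha w+5\varepsilon$, a contradiction. ∎

For fixed $\delta$, the threshold of Safe-Audit is asymptotically $-\sigma\sqrt{2\ln T}$, the mirror image of the back-off threshold of P-Safe-BOCP. The transition is abrupt: just below the critical margin, about $2\sigma^2\ell/\mu^2=\Theta(\ell\ln T)$ overhead trials are still necessary.

### B. General Tail Bounds

For any $F$ as in Assumption 1, define
$$\Lambda=\sup_{\omega:F(\omega)>0}\frac{F(\omega)}{F(\omega-\mu)}\in(1,\infty].$$

**Theorem 4 (Critical Margin).** *Fix $F,\mu,\alpha,\delta$ and let $T\to\infty$. If $\alpha\Lambda>1$, then $W^\star\to0$ exponentially fast. If $\alpha\Lambda<1$, then*
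$$\frac{\ln(1/\delta)}{-\ln(1-\alpha\Lambda)}\le\liminf W^\star\le\limsup W^\star\le C\,\frac{\ln(1/\delta)}{\alpha},$$
*where $C$ depends only on $F$ and $\mu$.*

For Laplace noise with scale $b$, for instance, $\Lambda=e^{\mu/b}$ and the critical margin is $b\ln(1/\alpha)$.

*Proof.* If $\alpha\Lambda>1$, some fixed $\omega$ has $p_\mu<\alpha p$, and Theorem 1 applies with a small fixed $\varepsilon$.

Let $\alpha\Lambda<1$. Finiteness of $\Lambda$ implies $F>0$ everywhere, so some $\omega_0$ satisfies $0<F(\omega_0-\mu)<F(\omega_0)<1$. Let $s_0(z)$ be the log-likelihood ratio of the bit $\mathbb 1(z\ge\omega_0)$ for $g_\mu$ against $g$. This function is bounded and nondecreasing, has positive mean under $g_\mu$, and satisfies $\int e^{s_0}dF=1$. The choices
$$\lambda=\frac{2\ell}{\alpha T},\quad s=s_0-\lambda,\quad h=1,\quad p=2\lambda,\quad L=\lfloor\alpha T/2\rfloor-1$$
satisfy (2). By Wald's identity, $\limsup\mathbb E[N]$ is bounded in terms of $F$ and $\mu$. By Hoeffding's inequality, $\Pr(N>L)$ is exponentially small. The upper bound follows from (3).

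For the lower bound, take $\alpha<\rho<1/\Lambda$ and $\xi$ with $F(\xi-\mu)=1/\Lambda$. In Sec. VI, set
$$u(z)=\Lambda g_\mu(z)\mathbb 1(z\le\xi),\qquad\pi(z)=\rho\Lambda\,\mathbb 1(z\le\xi).$$
The distribution function of $u$ is $\min\{\Lambda F(z-\mu),1\}\ge F(z)$, as required. Since $\pi g_\mu=\rho u$, a mark and its first reading have the same joint law under $\mathbb P$ and $\mathbb Q$. The two measures therefore agree on the event $\{B=0\}$ that no marked point is repeated.

Conditioning on the transcript and applying Jensen's inequality give $\mathbb P(B=0)\ge(1-\rho\Lambda)^{\mathbb E[W]}$. We may assume that $\mathbb E[W]$ is bounded, so Lemma 2 yields
$$\delta\ge\mathbb Q(\mathcal V,B=0)=\mathbb P(\mathcal V,B=0)\ge(1-\rho\Lambda)^{\mathbb E[W]}-o(1).$$
Let $T\to\infty$ and then $\rho\downarrow\alpha$. ∎

### C. Independent Noise

Our upper bounds apply directly to independent noise, as assumed in [1]. The alternative $\mathbb Q$, however, uses noise that depends on the past. The next result limits the effect of this freedom. Define $W^\star_{\rm iid}\le W^\star$ by requiring safety only for i.i.d. noise that obeys Assumption 1.

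**Theorem 5 (Overhead under i.i.d. Noise).** *In the setting of Theorem 3, let $\alpha<1/2$, $m=0$, and $\ell=o(T\mu^2/\sigma^2)$. Then*
$$W^\star_{\rm iid}\ge(1-\alpha-o(1))\,W^\star.$$

*Proof.* Let $\sigma=1$ and $D=\mu^2/2$. Fix $\rho\in(\alpha,1/2)$ and $\theta>0$, and put
$$\tau=\frac{\rho}{1-\rho}<1,\qquad b=\frac{(1+\theta)\mu}{1-\rho}.$$
We construct a noise law under which a mixture of the constraint values $0$ and $b$ imitates the constant value $\mu$. Define
$$H_0(z)=\sum_{k\ge0}\beta_k\Phi(z+d_k),\qquad\beta_k=\frac{(-\tau)^k}{1-\rho},\quad d_k=(k+1)b-\mu.$$
Then $\sum\beta_k=1$ and $\sum\beta_kd_k=\theta\mu$. By telescoping,
$$\rho H_0(z)+(1-\rho)H_0(z-b)=\Phi(z-\mu).\tag{8}$$

Let $A=3\sqrt{\ln T}$. Since $\mu A\to0$, the geometric weights absorb the factors $e^{|z|d_k}$ in the Taylor remainders. Uniformly on $|z|\le A+1$, we obtain
$$\begin{aligned}H_0(z)-\Phi(z)&=\phi(z)\big[\theta\mu+O(\mu^2(1+|z|))\big],\\H_0'(z)&=\phi(z)\big[1-\theta\mu z+O(\mu^2(1+z^2))\big].\end{aligned}\tag{9}$$
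Set $H=\Phi+\chi\,(H_0-\Phi)$, where $\chi(z)=\min\{1,(A+1-|z|)_+\}$. By (9), for large $T$ we have $H\ge\Phi$, and $\nu=H'=(1+o(1))\phi$ uniformly almost everywhere. Thus $H$ is a distribution function that obeys the tail bound.

Redefine $\mathbb Q$ as follows. The noise is i.i.d. with density $\nu$, and listed points are marked independently with probability $\rho$. The constraint equals $0$ at marked points, $b$ at unmarked listed points, and $(1+\theta)\mu$ elsewhere. Approaching $0$ from below, as in Lemma 1, shows that $\mathbb Q(\mathcal V)\le\delta$.

First readings under $\mathbb Q$ have density $\bar\nu=\rho\nu+(1-\rho)\nu(\cdot-b)$. Define the marks under $\mathbb P$ by $\pi=\rho\nu/\bar\nu$, so that the law of a mark given its first reading is the same in both experiments. On $I=[-A+1,A-1]$, we have $\bar\nu=g_\mu$ by (8), and $\pi=\rho+o(1)$.

A reading falls outside $I$ with probability at most $T^{-9/2+o(1)}$ under either law, and all log-density ratios are $O(1+|z|)$. Hence $\rho'\to\rho$, and first visits contribute $o(1)$ in total to $\mathrm{KL}(\mathbb P\|\mathbb Q)$.

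Any other trial is made at a point whose constraint value under $\mathbb Q$ is $c\mu$, for one of three constants $c$. By (9), its density ratio on $I$ is
$$y(z)=\frac{\nu(z-c\mu)}{g_\mu(z)}=1+(c-1-\theta)\mu z+O(\mu^2(1+z^2)).$$
Its divergence is therefore
$$\int(y-1-\ln y)\,g_\mu=\big((c-1-\theta)^2+o(1)\big)D.$$
The leading coefficient is $(1+\theta)^2$ at marked points, $(1+\theta)^2\tau^2$ at unmarked listed points, and $0$ elsewhere.

There are at most $W$ such trials. Average over the marks given the transcript, using $\rho+(1-\rho)\tau^2=\tau$. Transcripts with a first reading outside $I$ contribute $o(1)$. The chain rule gives
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\big((1+\theta)^2\tau+o(1)\big)D\,\mathbb E[W]+o(1).$$
We may assume $\mathbb E[W]\le W^\star=o(T)$ and apply Lemma 2. Letting $\theta\downarrow0$ and $\rho\downarrow\alpha$ gives $W^\star_{\rm iid}\ge(1-\alpha-o(1))\ell/(\alpha D)$. Comparison with (4) completes the proof. ∎

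## VIII. Numerical Example

We evaluate the finite-horizon bounds for $T=10^4$, $\alpha=\delta=0.1$, and standard Gaussian noise. No simulation is involved.

- P-Safe-BOCP uses $\omega_q\approx4.25$. It reports a trial with $q=1.5$ as a violation with probability about $0.997$.
- At margin $1.5$, Safe-Count with $\omega=-1$ and $\varepsilon=0.3$ satisfies both conditions of Theorem 1. Its expected overhead is below 8 trials.
- At margin $0.5$, take Safe-Audit with $h=1$, $L=399$, $\lambda=\ell/600$, $p=\lambda/(1-e^{-1})$, and $s(z)=\mu z-D-\lambda$. Then $\omega\approx-2.51$ and $p_\mu\approx0.0013$, while (6) gives $\mathbb E[N]<13.5$. By (3), the expected overhead is below 180 trials.

## IX. Conclusions

We have determined, to first order, how many trials assumption-free safety takes from an optimizer that keeps a margin, under a Gaussian tail bound. Above a critical margin, counting low readings suffices and the overhead vanishes. Below it, repeated trials are unavoidable, and auditing the lowest readings attains the optimal constant until the trivial cap $(1-\alpha)T$ is reached.

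Our results leave open the overhead exactly at the critical margin, the exact constant for i.i.d. noise, and the cost of adapting to an unknown margin. The lower bounds also rely on the noise being known only through a tail bound. Exact knowledge of its law may permit a smaller overhead.

## References

[1] Y. Zhang, S. Park, and O. Simeone, "Bayesian optimization with formal safety guarantees via online conformal prediction," *IEEE J. Sel. Topics Signal Process.*, 2024, arXiv:2306.17815.

[2] Y. Sui, A. Gotovos, J. Burdick, and A. Krause, "Safe exploration for optimization with Gaussian processes," in *Proc. ICML*, 2015.

[3] C. Fiedler, J. Menn, L. Kreisköther, and S. Trimpe, "On safety in safe Bayesian optimization," arXiv:2403.12948.

[4] K. Avery, B. Castro da Silva, and D. Jensen, "Safe Bayesian optimization with counterfactual policies," arXiv:2607.05620.

[5] A. Tokmak, T. B. Schön, and D. Baumann, "Safe Bayesian optimization across noise models via scenario programming," arXiv:2512.11580.

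[6] B. Wang, M. Zecchin, and O. Simeone, "Online conformal prediction with corrupted feedback," arXiv:2605.20515.

[7] V. Aggarwal, "Constrained online learning with noisy constraint values," arXiv:2609.06921.

[8] H. F. Dodge, "A sampling inspection plan for continuous production," *Ann. Math. Statist.*, vol. 14, 1943.

[9] A. Wald, *Sequential Analysis*. Wiley, 1947.

[10] J. D. Storey, "A direct approach to false discovery rates," *J. Roy. Statist. Soc. B*, vol. 64, 2002.

[11] C. Genovese and L. Wasserman, "A stochastic process approach to false discovery control," *Ann. Statist.*, vol. 32, 2004.

[12] N. Meinshausen and J. Rice, "Estimating the proportion of false null hypotheses among a large number of independently tested hypotheses," *Ann. Statist.*, vol. 34, 2006.

[13] M. L. Malloy, G. Tang, and R. D. Nowak, "The sample complexity of search over multiple populations," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

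[14] J. C. H. Lee and P. Valiant, "Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins," in *Proc. SODA*, 2021.

[15] Y. Liu, "Replication counts for estimating a distribution of means," arXiv:2612.50815.

[16] E. Kaufmann, O. Cappé, and A. Garivier, "On the complexity of best-arm identification in multi-armed bandit models," *J. Mach. Learn. Res.*, vol. 17, 2016.
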